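\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\ST}{\mathcal{S}_T}
\newcommand{\Yb}{\overline{Y}}
\DeclareMathOperator{\diag}{diag}

\title{On the Convergence of the Newton-Kleinman Method\\ for the Nonsymmetric T-Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonsymmetric T-Riccati equation was studied by Benner and Palitta, who showed that, under sign conditions on the data, it has a minimal nonnegative solution and the Newton-Kleinman iterates started at zero increase to it. We give a short, self-contained proof of this theorem. One chain of inequalities shows that the derivative at the current iterate has a nonnegative inverse. Applying that inverse to the same chain places the next iterate between the current one and every supersolution. The argument needs neither M-matrix theory nor prior knowledge of the solution, and it works under a weaker hypothesis on the linear part. It also yields an entrywise quadratic error bound that holds from the first iteration, and a corrected convergence theorem for the inexact method.
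\end{abstract}

\section{Introduction}\label{sec:intro}
Given $A,B,C,D\in\RR^{n\times n}$, we are concerned with the nonsymmetric T-Riccati operator
\[
\RT:\RR^{n\times n}\rightarrow\RR^{n\times n},\qquad \RT(X):=DX+X^TA-X^TBX+C,
\]
and with the minimal nonnegative solution $X_{\min}$ of
\begin{equation}\label{eq:TRiccati}
\RT(X)=0.
\end{equation}

Benner and Palitta \cite{BP} were led to \eqref{eq:TRiccati} by equilibrium models in macroeconomics, and further existence results and algorithms can be found in \cite{BIMP}. The main convergence theorem of \cite{BP}, Theorem~3.3 there, says that the Newton-Kleinman sequence started at zero is well-defined and increases to $X_{\min}$ if the inequality $\RT(\Yb)>0$ has a nonnegative solution. Our purpose is to prove this theorem, including the existence of $X_{\min}$, by a simpler argument.

The proof in \cite{BP} has several stages. First $X_{\min}$ is constructed by a fixed-point iteration. The Kronecker matrix of the derivative at $X_{\min}$ is then shown to be a nonsingular M-matrix, and a comparison theorem transfers this property to each Newton iterate. Two more computations give monotonicity and boundedness. Poloni \cite[Theorem~13]{Poloni} has a compact version of the last stages for general quadratic vector equations, but it takes the minimal solution, and a condition on the derivative there, as its input. Esparza, Kiefer and Luttenberger \cite[Theorem~4.1]{EKL} treat polynomial systems with a positive minimal solution, including singular cases not considered here, by means of Neumann series whose convergence is proved separately. The argument closest to ours is that of Guo and Laub \cite[Theorem~2.1]{GuoLaub} for the standard nonsymmetric Riccati equation with positive data. It compares the iterates directly with a supersolution and propagates three statements, each by its own computation: monotonicity, the upper bound, and the M-matrix property.

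From \cite{GuoLaub} we take the idea of testing the derivative on the difference between a supersolution and the iterate. We also keep track of the sign of the residual, as in the classical monotone Newton theory, where nonnegativity of the inverse derivative is typically a hypothesis. See, e.g., \cite{Vandergraft} and \cite[Chapter~13]{OR}. Our contribution is to observe that, with this sign at hand, all three statements follow from one chain of inequalities, \eqref{eq:chain} below. The preliminary construction of $X_{\min}$, the study of the derivative at $X_{\min}$ and the comparison of M-matrices are then unnecessary. The only auxiliary result is Lemma~\ref{lem:inverse}, which we prove in a few lines.

Our references to \cite{BP} concern the preprint of March 2020, two statements of which need attention. The condition $\Yb\geq0$ is used in the proof of Lemma~3.2 there but is not printed, and it cannot be dropped. Moreover, Theorem~3.4(ii) there, on the inexact method, is false as stated. We give an example for each point and prove a corrected version of the latter result.

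The paper is arranged as follows. Section~\ref{sec:existence} recalls the fixed-point result of \cite{BP}. The main theorem is proved, independently of that result, in section~\ref{sec:convergence}. An error bound is derived in section~\ref{sec:bound} and the inexact method is treated in section~\ref{sec:inexact}. Section~\ref{sec:examples} contains the two examples, and section~\ref{sec:conclusions} some closing remarks.

Inequalities between matrices are meant entrywise, and $X>0$ means that every entry of $X$ is positive. We write $\|\cdot\|_F$ for the Frobenius norm and $E_{i,j}$ for the matrix whose only nonzero entry is a $1$ in position $(i,j)$. A linear operator $\mathcal{L}$ on $\RR^{n\times n}$ \emph{has a nonnegative inverse} if it is invertible and $\mathcal{L}(H)\geq0$ implies $H\geq0$. Such an inverse preserves inequalities. A \emph{supersolution} is a matrix $Y\geq0$ with $\RT(Y)\geq0$, so that every nonnegative solution is a supersolution. A nonnegative solution is \emph{minimal} if it lies below all nonnegative solutions. There can be at most one such matrix.

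The following assumption is in force throughout.
\begin{Ass}\label{ass}
The data satisfy these two conditions.
\begin{itemize}
\item $B\geq0$ and $C\leq0$.
\item The T-Sylvester operator $\ST(X):=DX+X^TA$ has a nonnegative inverse.
\end{itemize}
\end{Ass}
In \cite{BP} the $n^2\times n^2$ matrix representing $\ST$ is required to be a nonsingular M-matrix, that is, of the form $sI-N$ with $N\geq0$ and $s>\rho(N)$. Its inverse $\sum_{j\geq0}s^{-j-1}N^j$ is then nonnegative, so Assumption~\ref{ass} holds. The converse fails for $D=0$, $A=I$, $n\geq2$. The weaker condition also appears in \cite[Proposition~7]{BIMP}. Since the matrix representing $\ST^{-1}$ is nonnegative and has no zero row,
\begin{equation}\label{eq:strict}
\ST(V)>0\quad\Longrightarrow\quad V>0.
\end{equation}

\section{Existence and uniqueness of the minimal solution}\label{sec:existence}
For completeness we begin with \cite[Theorem~2.1]{BP}, which concerns the iteration
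\begin{equation}\label{eq:fixed}
X_0=0,\qquad X_{k+1}=\mathcal{F}(X_k),\qquad\text{where}\quad \mathcal{F}(X):=\ST^{-1}(X^TBX-C).
\end{equation}
\begin{theorem}\label{thm:fixed}
The sequence \eqref{eq:fixed} is nondecreasing and lies below every supersolution. If a supersolution exists, then \eqref{eq:TRiccati} has a minimal nonnegative solution $X_{\min}$ and $X_k\rightarrow X_{\min}$.
\end{theorem}
\begin{proof}
The map $\mathcal{F}$ preserves the order of nonnegative matrices, and $\mathcal{F}(0)\geq0$. A supersolution $Y$ satisfies $Y-\mathcal{F}(Y)=\ST^{-1}(\RT(Y))\geq0$. Applying $\mathcal{F}$ $k$ times to $0\leq\mathcal{F}(0)$ and to $0\leq Y$ gives $X_k\leq X_{k+1}$ and $X_k\leq Y$. If a supersolution exists, the sequence therefore converges. Its limit is a fixed point of $\mathcal{F}$, hence a solution, and it lies below every supersolution.
\end{proof}
This is the classical argument for monotone maps, and we claim no novelty for it. See, e.g., \cite[Theorem~4 and Lemma~5]{Poloni} and \cite[Theorem~2.3]{Guo}.

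\section{The Newton-Kleinman method and its inexact variant}\label{sec:newton}
The Fr\'echet derivative of $\RT$ at $X$ is
\[
\RT'[X](H)=\ST(H)-X^TBH-H^TBX,
\]
and expanding the quadratic term gives
\begin{equation}\label{eq:taylor}
\RT(X+H)=\RT(X)+\RT'[X](H)-H^TBH.
\end{equation}
The Newton-Kleinman iterates are defined by $X_0=0$ and
\begin{equation}\label{eq:newton}
\RT'[X_k](X_{k+1}-X_k)=-\RT(X_k),\qquad k\geq0.
\end{equation}
Written out, this is the T-Sylvester equation $(D-X_k^TB)X_{k+1}+X_{k+1}^T(A-BX_k)=-X_k^TBX_k-C$.

\subsection{A short convergence proof}\label{sec:convergence}
The following lemma is a variant of a familiar test for M-matrices \cite[Chapter~6]{Berman}. Its proof is the usual argument for a discrete maximum principle.
\begin{lemma}\label{lem:inverse}
Let $X\geq0$. If $\RT'[X](W)>0$ for some $W\geq0$, then $\RT'[X]$ has a nonnegative inverse.
\end{lemma}
\begin{proof}
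Every $V\geq0$ with $\RT'[X](V)>0$ is positive, because $\ST(V)\geq\RT'[X](V)$ and \eqref{eq:strict} applies. In particular, $W>0$. Now let $\RT'[X](H)\geq0$. If $H$ had a negative entry, the least $t$ with $V:=H+tW\geq0$ would be positive, and $V$ would have a zero entry although $\RT'[X](V)>0$. Hence $H\geq0$. Applying this to $H$ and $-H$ shows that the kernel of $\RT'[X]$ is trivial.
\end{proof}

We can now prove the main theorem, \cite[Theorem~3.3]{BP}.
\begin{theorem}\label{thm:newton}
Suppose that $\RT(\Yb)>0$ for some $\Yb\geq0$. Then \eqref{eq:TRiccati} has a minimal nonnegative solution $X_{\min}$, each equation \eqref{eq:newton} has a unique solution, $X_k\leq X_{k+1}\leq X_{\min}$ for all $k\geq0$, and $X_k\rightarrow X_{\min}$.
\end{theorem}
\begin{proof}
We show by induction that
\begin{equation}\label{eq:invariant}
\RT(X_k)\leq0\qquad\text{and}\qquad 0\leq X_k\leq Y\quad\text{for every supersolution }Y.
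\end{equation}
This holds for $X_0=0$, since $\RT(0)=C$. Assume it for $k$, and let $Y$ be a supersolution. Identity \eqref{eq:taylor} with $H=Y-X_k\geq0$ gives $0\leq\RT(Y)\leq\RT(X_k)+\RT'[X_k](Y-X_k)$, so that
\begin{equation}\label{eq:chain}
0\;\leq\;-\RT(X_k)\;\leq\;\RT'[X_k](Y-X_k).
\end{equation}
For $Y=\Yb$ the second inequality is strict, so $\RT'[X_k]$ has a nonnegative inverse by Lemma~\ref{lem:inverse}. Thus $X_{k+1}$ is well-defined, and applying the inverse to \eqref{eq:chain} yields
\[
0\;\leq\;X_{k+1}-X_k\;\leq\;Y-X_k.
\]
By \eqref{eq:taylor} and \eqref{eq:newton},
\begin{equation}\label{eq:residual}
\RT(X_{k+1})=-(X_{k+1}-X_k)^TB(X_{k+1}-X_k)\leq0,
\end{equation}
which completes the induction.

The sequence is nondecreasing and bounded by $\Yb$, so it converges. By \eqref{eq:residual} its limit solves \eqref{eq:TRiccati}, and by \eqref{eq:invariant} the limit is nonnegative and lies below every supersolution. It is therefore the minimal nonnegative solution.
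\end{proof}

The lemma on which the original proof depends, \cite[Lemma~3.2]{BP}, is now a by-product. Indeed, $X_{\min}$ satisfies \eqref{eq:invariant} in place of $X_k$, so \eqref{eq:chain} and Lemma~\ref{lem:inverse} show that $\RT'[X_{\min}]$ has a nonnegative inverse. Under the M-matrix hypothesis of \cite{BP}, the matrix representing this operator also has nonpositive off-diagonal entries. A matrix with these two properties is a nonsingular M-matrix \cite[Chapter~6]{Berman}.

\subsection{An error bound}\label{sec:bound}
The speed of convergence can be read off from \eqref{eq:taylor} as well.
\begin{corollary}\label{cor:rate}
Under the hypothesis of Theorem~\ref{thm:newton}, we have $\Yb>X_{\min}$. With $\tau:=\max_{i,j}(X_{\min})_{ij}/\Yb_{ij}<1$, the Newton-Kleinman iterates satisfy
\begin{equation}\label{eq:rate}
0\leq X_{\min}-X_k\leq\tau^{2^k}(\Yb-X_k),\qquad k\geq0.
\end{equation}
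\end{corollary}
\begin{proof}
Since $0\leq X_{\min}\leq\Yb$, we have $\ST(\Yb-X_{\min})=\RT(\Yb)+\Yb^TB\Yb-X_{\min}^TBX_{\min}>0$, and \eqref{eq:strict} gives $\Yb>X_{\min}$. For $k=0$, \eqref{eq:rate} follows from the definition of $\tau$. By \eqref{eq:taylor} and \eqref{eq:newton}, every matrix $Y$ satisfies
\[
\RT'[X_k](Y-X_{k+1})=\RT(Y)+(Y-X_k)^TB(Y-X_k).
\]
Suppose that $0\leq X_{\min}-X_k\leq t(\Yb-X_k)$ with $t\geq0$. The choices $Y=X_{\min}$ and $Y=\Yb$ give
\[
\RT'[X_k](X_{\min}-X_{k+1})\leq t^2(\Yb-X_k)^TB(\Yb-X_k)\leq t^2\,\RT'[X_k](\Yb-X_{k+1}).
\]
Applying the nonnegative inverse of $\RT'[X_k]$, we obtain $X_{\min}-X_{k+1}\leq t^2(\Yb-X_{k+1})$.
\end{proof}

For $n=1$ and $\RT(x)=(x-a)(b-x)$ with $0<a<b$, one has the classical identity $(a-x_k)/(b-x_k)=(a/b)^{2^k}$, which goes back to Schr\"oder and Cayley. Thus \eqref{eq:rate} is sharp as $\Yb\rightarrow b$. For polynomial systems, an entrywise bound that halves at each step is given in \cite[Lemma~5.4]{EKL}. In \cite[Section~3]{ESY} that bound is applied to the difference between a supersolution and the minimal solution, and quadratic convergence is obtained after an initial phase. We are not aware of an earlier occurrence of \eqref{eq:rate} itself.

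\subsection{The inexact setting}\label{sec:inexact}
For large $n$, equation \eqref{eq:newton} is solved only approximately. Fix $\bar\eta\in(0,1)$ and $\alpha\in(0,1-\bar\eta)$, and let $X_0=0$. The method of \cite[Section~3.2]{BP} computes a direction $S_k$ such that
\[
L_{k+1}:=\RT(X_k)+\RT'[X_k](S_k)\qquad\text{satisfies}\qquad\|L_{k+1}\|_F\leq\bar\eta\,\|\RT(X_k)\|_F.
\]
It then sets $X_{k+1}=X_k+\lambda_kS_k$, where
\[
0<\lambda_k\leq\theta_k:=\min\left\{1,\;(1-\alpha-\bar\eta)\frac{\|\RT(X_k)\|_F}{\|S_k^TBS_k\|_F}\right\},
\]
and $\theta_k:=1$ if $S_k^TBS_k=0$. In \cite{BP} the step size minimizes $\|\RT(X_{k+1})\|_F$ over $(0,\theta_k]$, but any choice in this interval is allowed here. If $\RT(X_k)=0$, we take $S_k=0$ and $\lambda_k=1$.

\begin{theorem}\label{thm:inexact}
Let the hypothesis of Theorem~\ref{thm:newton} hold, and let $\lambda_k\geq\lambda_{\min}>0$ for all $k$.
\begin{itemize}
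\item[(i)] The residuals $\RT(X_k)$ tend to zero.
\item[(ii)] If also $\RT(X_k)\leq L_{k+1}\leq0$ for all $k$, then every $\RT'[X_k]$ has a nonnegative inverse, $X_k\leq X_{k+1}\leq X_{\min}$, and $X_k\rightarrow X_{\min}$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:taylor},
\begin{equation}\label{eq:inexactres}
\RT(X_{k+1})=(1-\lambda_k)\RT(X_k)+\lambda_kL_{k+1}-\lambda_k^2S_k^TBS_k.
\end{equation}
The bounds on $L_{k+1}$ and $\lambda_k$ give $\|\RT(X_{k+1})\|_F\leq(1-\alpha\lambda_k)\|\RT(X_k)\|_F$, which proves (i).

For (ii) we propagate \eqref{eq:invariant} again. If it holds for $k$, then \eqref{eq:chain} holds and $\RT'[X_k]$ has a nonnegative inverse, as before. Since $\RT'[X_k](S_k)=L_{k+1}-\RT(X_k)$, the chain acquires one more link:
\[
0\;\leq\;\RT'[X_k](S_k)\;\leq\;-\RT(X_k)\;\leq\;\RT'[X_k](Y-X_k).
\]
Hence $0\leq\lambda_kS_k\leq S_k\leq Y-X_k$, and $\RT(X_{k+1})\leq0$ by \eqref{eq:inexactres}. The sequence thus increases to a limit that lies below every supersolution. By (i) this limit is a solution, so it equals $X_{\min}$.
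\end{proof}

Part (i) is \cite[Theorem~3.4(i)]{BP}, and it rests on the same decrease estimate. Part (ii) is stated in \cite{BP} under the hypothesis $L_{k+1}\geq0$. However, $L_{k+1}$ enters the relevant identity with a minus sign,
\[
\RT'[X_k](X_{\min}-X_k-S_k)=(X_{\min}-X_k)^TB(X_{\min}-X_k)-L_{k+1},
\]
so a nonnegative $L_{k+1}$ can push the iterate beyond $X_{\min}$. See Example~\ref{ex:inexact}.

\section{Examples}\label{sec:examples}
In both examples $n=2$, $D=I$ and $A=0$. Then $\ST$ is the identity, and the M-matrix hypothesis of \cite{BP} is satisfied.

\begin{example}\label{ex:sign}
The condition $\Yb\geq0$ cannot be removed from Theorem~\ref{thm:newton}. Let $J$ be the matrix of all ones, and take
\[
B=E_{1,2},\qquad \Yb=\begin{bmatrix}2&2\\-2&-2\end{bmatrix}.
\]
Then $\RT(\Yb)=\Yb+4J+C>0$ whenever $-J\leq C\leq0$. For $C=-J$, the iterates \eqref{eq:fixed} are $x_kJ$ with $x_{k+1}=x_k^2+1$. They are unbounded, so by Theorem~\ref{thm:fixed} there is no nonnegative solution. For $C=-E_{1,2}$, the minimal solution exists and equals $X_1=E_{1,2}$. However, $\RT'[X_1](H)=E_{1,1}H$ is singular, so \eqref{eq:newton} does not determine $X_2$.
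\end{example}

\begin{example}\label{ex:inexact}
With $L_{k+1}\geq0$, the inexact method can converge to a solution that is not minimal. Let $B=E_{2,2}$ and $C=-4E_{1,1}$. Then
\[
\RT(\diag(x,y))=\diag(x-4,\,y-y^2),\qquad
\RT\left(\begin{bmatrix}5&1\\ 1/2&1/2\end{bmatrix}\right)=\frac14\begin{bmatrix}3&3\\1&1\end{bmatrix}>0.
\]
The hypothesis of Theorem~\ref{thm:newton} holds, and \eqref{eq:fixed} gives $X_{\min}=\diag(4,0)$. Take $\alpha=\bar\eta=1/4$ and $S_0=\diag(4,1)$. Then $L_1=E_{2,2}\geq0$, $\|L_1\|_F=\bar\eta\|C\|_F$ and $\theta_0=1$. Since $\RT(\lambda S_0)=0$ exactly when $\lambda=1$, the line search of \cite{BP} returns $\lambda_0=1$. Consequently $X_k=\diag(4,1)$ for all $k\geq1$. All step sizes equal $1$ and all $L_{k+1}$ are nonnegative, but the iterates are not bounded by $X_{\min}$ and do not converge to it.
\end{example}

\section{Conclusions}\label{sec:conclusions}
The existence of the minimal solution of the nonsymmetric T-Riccati equation and the monotone convergence of the Newton-Kleinman method both follow from the chain \eqref{eq:chain}. Of the linear part, the proof uses only that its inverse is nonnegative. The same tools give the error bound \eqref{eq:rate} and a convergence theorem for the inexact method. The latter needs a sign condition on the inner residuals, and we have not examined whether the Krylov solvers used for large problems can be made to satisfy it.

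\end{document}
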